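\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The Exact Privacy--Security Tradeoff Across Binary Secure Sketch Systems Whose Enrollments Are No Noisier Than Their Probes}
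\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user enrolls one biometric in $u$ authentication systems, and an adversary obtains the stored data and keys of some of them. Wang, Rane, Draper and Ishwar bounded the privacy leakage by the collective rank of the compromised parity check matrices. They left open the optimal tradeoff between this leakage and the probability of a successful attack on another system. We determine the asymptotic tradeoff in their binary symmetric model, for every $u$ and all compromised subsets at once, under two conditions taken from their analysis: each enrollment can be recovered from its stored data, its key and a genuine probe, and enrollments are no noisier than probes. The attack exponents after $0,1,\ldots,u-1$ compromises sum to at most the capacity of the worst enrollment-to-probe channel, and the least leakage is an explicit affine function of these exponents. The converse covers nonlinear and randomized systems, and one family of linear codes attains it. We also sharpen the rank bound by a term linear in the block length for noisy, recoverable enrollments. For systems with common noise levels, we solve two further cases: a single compromise when enrollments are noisier than probes, and, without recoverability, a range of exponents that must survive the compromise of all other systems.
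\end{abstract}

\section{Introduction}

A person has few biometrics and cannot replace them, so the same fingerprint or iris is likely to be enrolled at many access control devices. Fuzzy commitment~\cite{juels} and secure sketches~\cite{dodis} allow a device to recognize a noisy measurement without storing the enrollment itself. When some devices are broken into, their contents cause two kinds of harm. They reveal information about the biometric, which is a loss of privacy. They may also help the adversary to log in elsewhere, which is a loss of security. The privacy risks of reusing sketches were studied by Boyen~\cite{boyen}.

Wang, Rane, Draper and Ishwar~\cite{wang} analyzed both harms for systems built from linear error correcting codes (ECCs).\footnote{Theorem, example and section numbers of~\cite{wang} refer to its arXiv version.} Their main result on multiple systems, Theorem~4, bounds the leakage by the rank of the stacked parity check matrices of the compromised devices, with equality for noiseless enrollments. Their Theorem~6 treats attacks on a device whose matrix is either spanned by the compromised matrices or independent of them. These results show a conflict: overlapping row spaces help privacy and hurt security. They name the complete characterization of this tradeoff as their most important open problem, and they also ask for matrices that attain it. See also the survey~\cite{rane}.

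The closest later work is that of Goldberg and Draper~\cite{goldberg}, who studied the tradeoff through worst-case rank measures of jointly designed linear systems. With noisy enrollments, however, the leakage is not the collective rank, and we show that even a matrix in the span of the compromised ones can resist attack. We therefore work directly with mutual information and attack probabilities.

A related line of work concerns secret key generation. Lai, Ho and Poor~\cite{lai} characterized key rates against privacy leakage for jointly designed systems with noiseless enrollment. The idea of dividing one pool of secret bits among several systems goes back to their work. Kusters \emph{et al.}~\cite{kusters} showed that, under a symmetry condition, helper data from repeated noisy enrollments do not reveal an individual key. G\"unl\"u and Kramer~\cite{gk} treated a hidden source, and G\"unl\"u~\cite{gunlu} gave inner and outer bounds for several enrollments of such a source. These papers measure what public helper data leak. Here a compromised device gives up everything, including the data it uses for verification. False acceptance exponents of a single system were studied in~\cite{wi,merhav}.

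In this paper we solve the asymptotic tradeoff problem of~\cite{wang} for systems that can recover their enrollments, provided that enrollments are no noisier than probes. The first condition is the defining property of a secure sketch and is assumed of all the codes in~\cite{wang}. The second is the noise condition of~\cite[Thm.~6(ii)]{wang}, imposed at every device. It covers noiseless enrollment, and also the use of identical sensors for all measurements. The converse rests on one observation. Any single enrollment can serve as a probe for every other system, so each further compromise must reveal as many new bits about that enrollment as the system had bits of security. The matching design gives all devices a shared set of parity checks for error correction and a Reed--Solomon coded set for verification.

Section~\ref{sec:model} describes the model and Section~\ref{sec:design} the construction. Section~\ref{sec:tradeoff} contains the sharpened rank bound and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:beyond} shows what changes when either condition is dropped, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

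\section{A Framework for Multiple Biometric Systems}
\label{sec:model}

Logarithms are to base two. We write $h_b$ for the binary entropy, $D(\cdot\|\cdot)$ for relative entropy, $a*b=a(1-b)+(1-a)b$ and $[u]=\{1,\ldots,u\}$. The Hamming weight is $d(\cdot)$, and $\cB_\rho=\{\bw\in\mathbb{F}_2^n:d(\bw)\le\rho\}$.

\subsection{Model of the Systems}

{\bf Measurements:} We use the model of~\cite{wang}. The biometric $\bA_0$ is uniform on $\mathbb{F}_2^n$. System $i\in[u]$ enrolls $\bA_i=\bA_0\oplus\bN_i$, where $\bN_i$ is i.i.d.\ Bernoulli($p_i$). Its genuine probe $\bB_i$ is $\bA_0$ plus i.i.d.\ Bernoulli($\alpha_i$) noise. All noise vectors are independent of each other and of $\bA_0$, and $p_i,\alpha_i\in[0,0.5)$. Thus $\bA_i\oplus\bB_i$ is i.i.d.\ Bernoulli($\pi_i$), where $\pi_i=p_i*\alpha_i$. For nonempty $T\subseteq[u]$, write $\bA_T=(\bA_i)_{i\in T}$ and define
\[
\eta_T=\max_{i\in T}h_b(\pi_i),\qquad \zeta_T=\frac1n H(\bA_0|\bA_T).
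\]
The number $\zeta_T$ is the entropy of one fair bit given its noisy copies. It does not depend on $n$, and it is positive if $p_i>0$ for all $i\in T$.

{\bf Enrollment and authentication:} An arbitrary encoder with its own independent randomness maps $\bA_i$ to a finite-valued pair $\bV_i=(\bS_i,\bK_i)$. The device stores $\bS_i$ and the user keeps the key $\bK_i$. Given a probe $\bD$ and a key $\bL$, the device accepts if $g_i(\bD,\bL,\bS_i)=1$, where $g_i$ is arbitrary.

{\bf Linear sketches:} In the two-factor secure sketch of~\cite{wang}, $\bS_i=\bH_i\bA_i\oplus\bK_i$, where $\bH_i$ has full row rank and $\bK_i$ is uniform and independent. The device forms the decoding syndrome
\begin{equation}
\bH_i\bD\oplus\bL\oplus\bS_i=\bH_i(\bD\oplus\bA_i)\oplus\bL\oplus\bK_i. \label{eq:syn}
\end{equation}
The \emph{threshold test} of radius $\rho_i$ accepts if this syndrome equals $\bH_i\bw$ for some $\bw\in\cB_{\rho_i}$. The \emph{collective rank} $r_T$ is the rank of the matrix obtained by stacking $\bH_i$, $i\in T$.

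\subsection{Performance Metrics}

\begin{enumerate}
\item {\bf False rejection:} $P_{FR}(j)=\Pr[g_j(\bB_j,\bK_j,\bS_j)=0]$.

\item {\bf Recovery:} Let $P_e(j)$ be the least probability of error in estimating $\bA_j$ from $(\bB_j,\bV_j)$. A sequence of designs, indexed by $n$, is \emph{recoverable} if $P_e(j)\to0$ for every $j$. By Fano's inequality,
\[
\delta_j:=H(\bA_j|\bB_j,\bV_j)\le 1+nP_e(j),
\]
so $\delta_j=o(n)$ in this case. Fuzzy commitment and secure sketch systems with reliable codes are recoverable.

\item {\bf Privacy leakage:} If the systems in $T$ are fully compromised, the leakage is $I(\bA_0;\bV_T)$.

\item {\bf Successful attack:} For $j\notin T$, $P_{SA}(j,T)$ is the largest probability that system $j$ accepts a pair $(\bC,\bJ)$ generated from $(\bV_T,\bK_j)$.
\end{enumerate}

The adversary is given $\bK_j$ because this is the case that~\cite{wang} leaves open. For linear sketches, an adversary who holds $\bS_j$ always succeeds, and one who holds neither $\bS_j$ nor $\bK_j$ gains nothing~\cite[Thm.~5]{wang}. For such sketches $P_{SA}(j,\emptyset)$ is the false acceptance rate.

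Fix $u$ and the noise levels. Exponents $E_0\ge\cdots\ge E_{u-1}\ge0$ and leakage rates $(\Lambda_T)$ are \emph{achievable} if some sequence of designs has $P_{FR}(j)\to0$ for every $j$, and
\begin{align*}
\liminf_{n\to\infty}-\tfrac1n\log P_{SA}(j,T)&\ge E_{|T|} &&\text{for all } T,\ j\notin T,\\
\limsup_{n\to\infty}\tfrac1n I(\bA_0;\bV_T)&\le\Lambda_T &&\text{for all } T\ne\emptyset.
\end{align*}
Thus $E_k$ is the security that remains after $k$ compromises. Ordering the exponents loses nothing, since $P_{SA}(j,T)$ cannot decrease as $T$ grows.

\section{System Construction}
\label{sec:design}

\subsection{Layered Parity Check Matrices}

Let $\bQ$ be an invertible binary $n\times n$ matrix, and let $\bQ_c$ consist of its first $c$ rows. Choose nonnegative integers $c_1,\ldots,c_u$ and $d_1,\ldots,d_u$ such that each $d_a$ is zero or at least $\log u$, and
\begin{equation}
\max_i c_i+\sum_{a=1}^u a\,d_a\le n. \label{eq:fit}
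\end{equation}
Put $t_k=\sum_{a>k}d_a$. Note that $\sum_a a\,d_a=\sum_{k=0}^{u-1}t_k$.

Given $\bx\in\mathbb{F}_2^n$, split the last $\sum_a a\,d_a$ coordinates of $\bQ\bx$ into blocks of lengths $a\,d_a$. For each $a$ with $d_a>0$, read block $a$, in a fixed basis, as the coefficients of a polynomial $f_a$ of degree less than $a$ over $\mathbb{F}_{2^{d_a}}$. Fix distinct points $\xi_{a,1},\ldots,\xi_{a,u}$ of that field, and define binary matrices by
\[
\bM_i\bx=\big(f_a(\xi_{a,i})\big)_{a:\,d_a>0},\qquad
\bH_i=\begin{bmatrix}\bQ_{c_i}\\ \bM_i\end{bmatrix}.
\]
We call the linear sketches with these matrices a \emph{layered design}, and we call $\bQ_{c_i}$ the \emph{core} of system $i$. Each layer uses polynomial evaluation as in Shamir's scheme~\cite{shamir}. Superposing one layer per threshold is borrowed from multilevel diversity coding~\cite{roche}.

Besides the threshold test, a layered design admits a \emph{check test}. Split the syndrome~(\ref{eq:syn}) into its core part $\by$ and the remainder $\bz$. Apply any syndrome decoder for the core to $\by$, obtaining $\hat{\bw}$, and accept if $\bM_i\hat{\bw}=\bz$.

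\subsection{Performance of Layered Designs}

Let $\ell(c,\rho)=\max_{\by}|\{\bw\in\cB_\rho:\bQ_c\bw=\by\}|$ be the list size of the core at radius $\rho$.

\begin{thm}\label{thm:design}
Consider a layered design with any $n$ and any noise levels. Let $|T|=k$.
\begin{enumerate}
\item[(i)] If $k\ge1$, then $r_T=\max_{i\in T}c_i+t_0+\cdots+t_{k-1}$. In particular, each $\bH_i$ has full row rank.
\item[(ii)] Under the threshold test, for $j\notin T$,
\begin{align*}
P_{FR}(j)&\le\Pr[d(\bA_j\oplus\bB_j)>\rho_j],\\
P_{SA}(j,T)&\le\ell(c_j,\rho_j)\,2^{-t_k}.
\end{align*}
\item[(iii)] Under the check test, $P_{FR}(j)$ is at most the error probability of the core decoder, and $P_{SA}(j,T)\le2^{-t_k}$ for $j\notin T$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:design}. The theorem bounds the attack probability for partially dependent matrices, the situation left unresolved in~\cite[Ex.~4]{wang}. If the $c_i$ are equal, any linear code can serve as the core. An efficiently decodable code then gives efficient systems under the check test.

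For the threshold test we need cores with small lists. Set $s=\lceil2\sqrt n\rceil$ and
\begin{equation}
\rho_j=\lfloor n\pi_j+n^{2/3}\rfloor,\qquad c_j^\circ=\lceil\log|\cB_{\rho_j}|\rceil+s. \label{eq:params}
\end{equation}
The usual estimate of the volume of a ball gives $c_j^\circ/n\to h_b(\pi_j)$.

\begin{lem}\label{lem:core}
For all large $n$ there is an invertible $\bQ$ such that
\begin{enumerate}
\item[(i)] $\ell(c,\rho)\le2^{2s}\max\{1,2^{-c}|\cB_\rho|\}$ for all $0\le c,\rho\le n$;
\item[(ii)] for every $j$, the vector $\bA_j\oplus\bB_j$ can be decoded from its image under $\bQ_{c_j^\circ}$ with error probability at most $2un^{-1/3}$.
\end{enumerate}
\end{lem}

The proof, in Appendix~\ref{app:core}, is the list decoding argument of Zyablov and Pinsker~\cite{zp} applied to nested codes.

\section{The Tradeoff Between Privacy and Security}
\label{sec:tradeoff}

\subsection{Privacy Leakage and Collective Rank}

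Theorem~4 of~\cite{wang} gives $I(\bA_0;\bV_T)\le r_T$. Our next result quantifies how much the enrollment noise hides.

\begin{thm}\label{thm:rank}
For linear sketches with any matrices and noise levels, and any nonempty $T$,
\[
r_T-n\sum_{i\in T}h_b(p_i)\le I(\bA_0;\bV_T)\le r_T-n\zeta_T+\sum_{i\in T}\delta_i.
\]
If the rows of the matrices $\bH_i$, $i\in T$, are jointly independent, the leakage exceeds the lower bound by at most $\sum_{i\in T}\delta_i$.
\end{thm}

The proof is in Appendix~\ref{app:rank}. For recoverable systems with noisy enrollments, the earlier bound is therefore loose by a term linear in $n$. The coefficient $\zeta_T$ cannot be increased under the noise condition of Theorem~\ref{thm:main}, because the optimal designs constructed there meet the upper bound to within $o(n)$.

\subsection{Authentication Attacks}

One might try to prove a converse by showing that a matrix close to the span of the compromised ones is easy to attack. With noisy enrollments this is false.

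\begin{example}\label{ex:counter} (dependent matrices that resist attack)
{\normalfont Let $u=3$, $n=3m$ and $p_i=\alpha_i=0.02$ for all $i$. Use the threshold test of radius $\lfloor0.05n\rfloor$. There are full-rank $m\times n$ matrices with $\bH_3=\bH_1\oplus\bH_2$ for which all false rejection and decoding error probabilities are exponentially small, and yet $P_{SA}(3,\{1,2\})\to0$. The reason is that the adversary's estimate $\bH_1\bA_1\oplus\bH_2\bA_2$ of $\bH_3\bA_3$ is corrupted by three noise vectors, whereas a genuine user contends with two. Appendix~\ref{app:counter} gives the proof.}
\end{example}

The example satisfies the hypotheses of~\cite[Thm.~6(ii)]{wang}, which asserts an attack probability of at least $1-P_{FR}(3)$. That statement therefore does not hold in general, and we do not use it. We use instead an attack that samples a probe from a posterior distribution. Define
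\[
e(j,T)=\big(1-P_{FR}(j)\big)\log\frac1{P_{SA}(j,T)}-1.
\]

\begin{lem}\label{lem:attack}
Consider arbitrary systems, and let $j\notin T$ with $P_{FR}(j)<1$. Let $P$ be the true distribution. Let $\tilde P$ be any distribution of $(\bB',\bV_T,\bV_j)$ under which $(\bB',\bV_j)$ has the true distribution of $(\bB_j,\bV_j)$. Then
\[
e(j,T)\le\tilde I(\bB';\bV_j|\bV_T)+D\big(\tilde P_{\bV_T\bV_j}\big\|P_{\bV_T\bV_j}\big),
\]
where $\tilde I$ is computed under $\tilde P$.
\end{lem}

The proof, in Appendix~\ref{app:attack}, follows the hypothesis testing method used by Maurer~\cite{maurer} for message authentication, where successive deception exponents are charged to the entropy of a key. What matters here is that $\bB'$ need not be a fresh measurement. It may be built from a compromised enrollment.

\subsection{The Optimal Tradeoff}

We can now state the main result.

\begin{thm}\label{thm:main}
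Suppose that $p_i\le\alpha_j$ for all $i\ne j$. Exponents $E_0\ge\cdots\ge E_{u-1}\ge0$ and leakage rates $(\Lambda_T)$ are achievable by recoverable systems if and only if
\begin{equation}
\sum_{k=0}^{u-1}E_k\le1-\eta_{[u]} \label{eq:budget}
\end{equation}
and, for every nonempty $T\subseteq[u]$,
\begin{equation}
\Lambda_T\ge\eta_T-\zeta_T+\sum_{k=0}^{|T|-1}E_k. \label{eq:leak}
\end{equation}
Every such point is achieved by layered designs with the threshold test. This achievability statement holds for all noise levels.
\end{thm}

The proof is in Appendix~\ref{app:main}, where the converse is obtained from two inequalities, (\ref{eq:anchor}) and~(\ref{eq:transfer}), that hold for every $n$.

By~(\ref{eq:budget}), the capacity of the worst enrollment-to-probe channel is a budget shared by all levels of compromise. By~(\ref{eq:leak}), one bit of security after $k$ compromises costs one bit of leakage from every set of more than $k$ systems. A single design minimizes the leakage from all subsets simultaneously. Among recoverable systems, nothing is gained by nonlinear encoders, by other decision rules, or by dependencies of the kind in Example~\ref{ex:counter}.

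\begin{example} (security against $L$ compromises)
{\normalfont Let $p_i=p\le\alpha=\alpha_i$ for all $i$. Require exponent $E$ as long as at most $L$ systems are compromised, where $1\le L<u$. For recoverable systems this is possible exactly when
\[
E\le\frac{1-h_b(p*\alpha)}{L+1},
\]
and the least leakage rate from a set $T$ of $L$ systems is
\[
h_b(p*\alpha)-\zeta_T+LE.
\]
Neither expression depends on $u$. For $p=\alpha=0.02$ and $L=3$, exponents up to about $0.190$ are achievable, at a leakage rate of about $0.230+3E$. By comparison, the independence condition of~\cite[Thm.~6(iii)]{wang} forces some matrix to have at most $n/4$ rows. By~(\ref{eq:anchor}) applied to that system alone, this limits $E$ to $1/4-h_b(p*\alpha)<0.012$.}
\end{example}

\subsection{The ECC Design Problem}

Section~IV-D of~\cite{wang} also poses a design problem in terms of ranks alone. For $u$ full-rank $m\times n$ matrices and $1\le L<u$, let
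\[
r_{\max}=\max_{|T|=L}r_T,\qquad t_{\min}=\min_{|T|=L,\ j\notin T}(r_{T\cup\{j\}}-r_T).
\]
The aim is to make $r_{\max}$ small and $t_{\min}$ large while keeping the codes reliable.

\begin{cor}\label{cor:rank}
Every such family satisfies
\[
t_{\min}\le\min\{m,(n-m)/L\},\quad r_{\max}\ge m+(L-1)t_{\min}.
\]
Conversely, let $t\le\min\{m,(n-m)/L\}$ be an integer that is zero or at least $\log u$. Every full-rank $(m-t)\times n$ matrix is the core of a layered design with $t_{\min}=t$ and $r_{\max}=m+(L-1)t$.
\end{cor}

The proof is in Appendix~\ref{app:design}. The rank count is elementary, and we claim no priority for it over~\cite{goldberg}. Theorem~\ref{thm:design}(iii) gives it an operational meaning. Under the check test these designs are as reliable as their core, and they can be attacked with probability at most $2^{-t}$ after $L$ compromises.

\section{The Role of the Two Conditions}
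\label{sec:beyond}

Neither condition of Theorem~\ref{thm:main} can be omitted. We show this by solving one case beyond each of them. In this section $u\ge2$, and $p_i=p$ and $\alpha_i=\alpha$ for all $i$. We write $\pi=p*\alpha$ and $C=1-h_b(\pi)$.

\subsection{Enrollments Noisier Than Probes}

\begin{thm}\label{thm:noisy}
Let $p>\alpha$ and $\Delta=D(\pi\|p*p)$. Require exponents $E_0\ge E_1\ge0$ and leakage rate at most $\Lambda$ from each single system, with no requirement for $|T|\ge2$. This is achievable by recoverable systems if and only if
\begin{gather*}
E_0\le C,\qquad E_0+E_1\le C+\Delta,\\
\Lambda\ge h_b(\pi)-h_b(p)+E_0.
\end{gather*}
The first two conditions are necessary for arbitrary systems.
\end{thm}

The proof is in Appendix~\ref{app:noisy}. A stolen enrollment is now a worse probe than a genuine one, and this adds exactly $\Delta>0$ to the budget. For common noise levels, (\ref{eq:budget}) thus holds for all recoverable systems precisely when $p\le\alpha$.

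\subsection{Systems That Need Not Recover Their Enrollments}

\begin{thm}\label{thm:general}
Allow arbitrary systems, and any $p,\alpha\in[0,0.5)$.
\begin{enumerate}
\item[(i)] Achievable exponents satisfy $\sum_kE_k\le1-h_b(\alpha)$.
\item[(ii)] Let $E_0=\cdots=E_{u-1}=E\in[0,C/u]$, and define $\beta\in[p,0.5]$ by $uE=1-h_b(\beta*\alpha)$. Leakage rates $\Lambda_T=\Lambda_{|T|}$ are achievable with these exponents if and only if
\[
\Lambda_l\ge\frac lu\big(1-h_b(\beta)\big),\qquad l=1,\ldots,u.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:general}. For noiseless enrollments, part~(i) shows that~(\ref{eq:budget}) holds without recoverability, and part~(ii) then covers every feasible $E$. The leakage in part~(ii) tends to zero with $E$. The bound~(\ref{eq:leak}) does not when $\alpha>0$, so the ability to recover the enrollment has a cost in privacy.

\section{Conclusions}
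\label{sec:concl}

For recoverable systems whose enrollments are no noisier than their probes, we found all achievable attack exponents and leakage rates in the model of~\cite{wang}, together with parity check matrices that attain them. We also sharpened the collective rank bound for noisy enrollments, and showed that linear dependence between matrices need not permit an attack.

Two questions remain open. When enrollments are noisier than probes, our characterization covers only one compromise and common noise levels. For systems that need not recover their enrollments, it covers only a common exponent $E\le C/u$ that must survive $u-1$ compromises, again with common noise levels.

\appendices

\section{Proofs of Theorem~\ref{thm:design} and Corollary~\ref{cor:rank}}
\label{app:design}

\noindent(i) The values of a polynomial of degree less than $a$ at $k$ distinct points form a linear function of its coefficients, of rank $\min\{a,k\}$ over the field. The cores and the different layers read disjoint coordinates of $\bQ\bx$, and the cores are nested. Hence
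\[
r_T=\max_{i\in T}c_i+\sum_a\min\{a,k\}\,d_a=\max_{i\in T}c_i+\sum_{b<k}t_b.
\]

\noindent(ii), (iii) A genuine user produces the syndrome $\bH_j(\bA_j\oplus\bB_j)$. The threshold test accepts it if $\bA_j\oplus\bB_j\in\cB_{\rho_j}$. The check test accepts it if the core decoder returns $\bA_j\oplus\bB_j$. This proves the bounds on $P_{FR}(j)$.

For an attack, condition on all enrollment noises, all keys, the adversary's randomness, the first $\max_{i\in[u]}c_i$ coordinates of $\bQ\bA_0$, and $(\bM_i\bA_0)_{i\in T}$. These determine $\bV_T$, the pair $(\bC,\bJ)$, and the core part $\by$ of the decoding syndrome. The remaining part $\bz$ is a fixed vector plus $\bM_j\bA_0$.

Since $\bQ\bA_0$ is uniform, its polynomials are independent and uniform, and the conditioning reveals only $k$ values of each. A further value is determined if $a\le k$ and is uniform if $a>k$. So $\bz$ is uniform on a set of size $2^{t_k}$. For a fixed $\by$, the threshold test accepts at most $\ell(c_j,\rho_j)$ values of $\bz$, and the check test accepts at most one. This proves the theorem.

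For the corollary, let $|T|\le L$ and $j\notin T$. Since $L<u$, the set $T$ lies in an $L$-set that excludes $j$. Enlarging $T$ can only reduce the rank added by $\bH_j$, so $r_{T\cup\{j\}}-r_T\ge t_{\min}$. Adding matrices one at a time gives $r_{[L]}\ge m+(L-1)t_{\min}$ and $n\ge r_{[L+1]}\ge m+Lt_{\min}$. Clearly $t_{\min}\le m$.

Conversely, extend the given core to an invertible $\bQ$. Take $c_i=m-t$, $d_{L+1}=t$, and all other $d_a=0$. Then~(\ref{eq:fit}) reads $m+Lt\le n$, and part~(i) gives the stated ranks.

\section{Proof of Lemma~\ref{lem:core}}
\label{app:core}

Choose $\bQ$ uniformly among invertible matrices. It maps $b$ fixed independent vectors to a uniform independent $b$-tuple. The probability that $\bQ_c$ annihilates all of them is therefore
\begin{equation}
\prod_{i=0}^{b-1}\frac{\max\{2^{n-c}-2^i,0\}}{2^n-2^i}\le2^{-cb}. \label{eq:kill}
\end{equation}

Fix $\rho$ and put $\bar c=\min\{n,\lceil\log|\cB_\rho|\rceil+s\}$. If $\bar c=n$, then $\ell(\bar c,\rho)=1$. Otherwise, suppose that $\ell(\bar c,\rho)>2^{s-1}$. Then $\cB_\rho$ contains $s+1$ affinely independent vectors with the same image under $\bQ_{\bar c}$. By~(\ref{eq:kill}), this has probability at most
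\[
|\cB_\rho|^{s+1}2^{-\bar cs}\le2^{n-s^2}\le2^{-3n}.
\]
So, with probability at least $1-(n+1)2^{-3n}$, we have $\ell(\bar c,\rho)\le2^{s-1}$ for every $\rho$. The same bound then holds for $c\ge\bar c$. For $c<\bar c$, each fiber of $\bQ_c$ is a union of $2^{\bar c-c}\le2^{s+1-c}|\cB_\rho|$ fibers of $\bQ_{\bar c}$. This gives~(i).

For~(ii), decode to the unique vector of $\cB_{\rho_j}$ with the observed image, if there is one. By Chebyshev's inequality, $\bA_j\oplus\bB_j$ lies outside this ball with probability at most $n^{-1/3}/4$. By~(\ref{eq:kill}), another vector of the ball has the same image with probability at most $|\cB_{\rho_j}|2^{-c_j^\circ}\le2^{-s}$. The expected sum of the $u$ error probabilities is thus at most $un^{-1/3}$. By Markov's inequality, (ii) holds with probability at least $1/2$. Hence some $\bQ$ satisfies both parts.

\section{Proof of Theorem~\ref{thm:rank}}
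\label{app:rank}

Put $\bY_i=\bH_i\bA_i$ and $\epsilon_i=H(\bN_i|\bH_i\bN_i)$. The probe $\bB_i$ is independent of $(\bA_i,\bV_i)$ given $\bA_0$, so
\[
0\le\epsilon_i=H(\bA_i|\bA_0,\bV_i)=H(\bA_i|\bA_0,\bB_i,\bV_i)\le\delta_i.
\]
The pair $\bV_i$ is equivalent to $(\bY_i,\bK_i)$, and the keys are independent of all measurements. Therefore
\begin{align}
I(\bA_0;\bV_T)&=H(\bY_T)-\sum_{i\in T}H(\bH_i\bN_i)\notag\\
&=H(\bY_T)-n\sum_{i\in T}h_b(p_i)+\sum_{i\in T}\epsilon_i. \label{eq:exact}
\end{align}
Now $H(\bY_T)\ge H(\bY_T|\bN_T)=r_T$, which gives the lower bound. If the rows are jointly independent, then $\bY_T$ has only $r_T$ bits. In that case $H(\bY_T)=r_T$, which gives the last assertion.

For the upper bound, assume that $1\in T$ and let $\bZ=(\bA_i\oplus\bA_1)_{i\in T\setminus\{1\}}$. This is a function of the noises, so it is independent of the uniform vector $\bA_1$. Hence
\[
H(\bZ)=H(\bA_T)-n=n\sum_{i\in T}h_b(p_i)-n\zeta_T,
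\]
where we expanded $H(\bA_0,\bA_T)$ in two ways. Given $\bZ$, the tuple $\bY_T$ is a translate of $(\bH_i\bA_1)_{i\in T}$, which takes $2^{r_T}$ values. Thus $H(\bY_T)\le H(\bZ)+r_T$. Substituting this in~(\ref{eq:exact}) completes the proof.

\section{Proof of the Claim in Example~\ref{ex:counter}}
\label{app:counter}

Choose $\bH_1$ and $\bH_2$ independently and uniformly. Their $2m$ rows are independent except with probability at most $2^{2m-n}$, and in that case $\bH_3$ also has full rank.

Here $\pi_i=0.0392<0.05$ and $h_b(0.05)<0.29$. By the Chernoff bound, $\bA_i\oplus\bB_i$ lies outside the acceptance ball with exponentially small probability. This bounds $P_{FR}(i)$. Each of the three matrices is uniformly distributed, so another vector of the ball has the same syndrome with probability at most $2^{0.29n-m}$. By Markov's inequality, all three codes have exponentially small decoding error with probability tending to one.

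Next, $\bH_3\bA_3=\bH_1\bA_1\oplus\bH_2\bA_2\oplus\bY$, where
\[
\bY=[\bH_1\ \bH_2]\,\bZ,\qquad \bZ=\begin{bmatrix}\bN_1\oplus\bN_3\\ \bN_2\oplus\bN_3\end{bmatrix}.
\]
The vector $\bZ$ consists of $n$ i.i.d.\ pairs of bits. Each nonzero pair has probability $0.0196$, so the entropy per pair exceeds $0.41$. By the law of large numbers, $\bZ$ is within $o(1)$ in total variation of a vector with min-entropy at least $0.4n$.

The leftover hash lemma~\cite{hill} states that a uniformly random linear map to $m$ bits sends a source of min-entropy $\kappa$ to a distribution whose expected total variation distance from uniform is at most $2^{(m-\kappa)/2}$. Since $m=n/3$, we can fix matrices that have all the preceding properties and for which $\bY$ is within $o(1)$ of uniform.

Given the noises, $(\bH_1\bA_1,\bH_2\bA_2)$ is uniform. Hence $\bY$ is independent of the adversary's view $(\bV_1,\bV_2,\bK_3)$. The decoding syndrome is $\bY$ plus a vector computed by the adversary, so it is also within $o(1)$ of uniform. It follows that $P_{SA}(3,\{1,2\})\le2^{0.29n-m}+o(1)\to0$.

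\section{Proof of Lemma~\ref{lem:attack}}
\label{app:attack}

The adversary submits $\bJ=\bK_j$ and draws $\bC$ from $\tilde P_{\bB'|\bV_T\bK_j}$, choosing arbitrarily where this is undefined. The triple $(\bC,\bV_T,\bV_j)$ then has distribution $R=P_{\bV_T\bV_j}\tilde P_{\bB'|\bV_T\bK_j}$. By the chain rule,
\[
D(\tilde P\|R)=D(\tilde P_{\bV_T\bV_j}\|P_{\bV_T\bV_j})+\tilde I(\bB';\bS_j|\bV_T,\bK_j),
\]
and the last term is at most $\tilde I(\bB';\bV_j|\bV_T)$.

Consider the event that system $j$ accepts the first component of the triple with key $\bK_j$. Its probability is $a=1-P_{FR}(j)$ under $\tilde P$, and some $b\le P_{SA}(j,T)$ under $R$. By data processing,
\[
D(\tilde P\|R)\ge D(a\|b)\ge a\log\frac1b-h_b(a)\ge e(j,T).
\]

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Converse.} Relabel the systems so that $T=[l]$ and $h_b(\pi_1)=\eta_T$. We track the information that the compromised systems hold about $\bA_1$.

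Apply Lemma~\ref{lem:attack} with $\bB'=\bB_1$ and no compromised system. The Markov chain $\bB_1-\bA_1-\bV_1$ gives
\begin{align}
e(1,\emptyset)&\le I(\bB_1;\bV_1)=I(\bA_1;\bV_1)-I(\bA_1;\bV_1|\bB_1)\notag\\
&=I(\bA_1;\bV_1)-n\eta_T+\delta_1. \label{eq:first}
\end{align}

Now let $2\le k\le l$. Since $p_1\le\alpha_k$, there is $q_k\in[0,0.5)$ with $p_1*q_k=\alpha_k$. Let $\bB_k'$ be $\bA_1$ plus fresh i.i.d.\ Bernoulli($q_k$) noise. Then $\bB'_k\oplus\bA_0$ is i.i.d.\ Bernoulli($\alpha_k$) and independent of $(\bA_0,\bA_k,\bV_k)$. So $(\bB_k',\bA_k,\bV_k)$ has the same distribution as $(\bB_k,\bA_k,\bV_k)$.

This has two consequences. First, Lemma~\ref{lem:attack} applies to the actual distribution of $(\bB_k',\bV_{[k-1]},\bV_k)$, for which the divergence term is zero. By data processing,
\begin{align}
e(k,[k-1])&\le I(\bB_k';\bV_k|\bV_{[k-1]})\notag\\
&\le I(\bA_1;\bV_k|\bV_{[k-1]}). \label{eq:step}
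\end{align}
Second, again by data processing,
\begin{equation}
H(\bA_k|\bA_1,\bV_k)\le H(\bA_k|\bB_k',\bV_k)=\delta_k. \label{eq:decode}
\end{equation}

Adding~(\ref{eq:first}) and~(\ref{eq:step}) for $k=2,\ldots,l$ yields
\begin{equation}
I(\bA_1;\bV_T)\ge n\eta_T+\sum_{k=1}^l e(k,[k-1])-\delta_1. \label{eq:anchor}
\end{equation}
To pass from $\bA_1$ to $\bA_0$, use the chain rule and~(\ref{eq:decode}):
\begin{align*}
H(\bA_0|\bV_T)&\le H(\bA_T|\bV_T)+H(\bA_0|\bA_T)\\
&\le H(\bA_1|\bV_T)+\sum_{k=2}^l\delta_k+n\zeta_T.
\end{align*}
Both $\bA_0$ and $\bA_1$ have entropy $n$, so
\begin{equation}
I(\bA_0;\bV_T)\ge I(\bA_1;\bV_T)-n\zeta_T-\sum_{k=2}^l\delta_k. \label{eq:transfer}
\end{equation}

Along an achieving sequence of recoverable designs, $\delta_k=o(n)$ and $\liminf_n e(k,[k-1])/n\ge E_{k-1}$. Taking $T=[u]$ in~(\ref{eq:anchor}) and using $I(\bA_1;\bV_T)\le n$ gives~(\ref{eq:budget}). Combining~(\ref{eq:anchor}) and~(\ref{eq:transfer}) gives~(\ref{eq:leak}). For $l=1$ the argument does not use the ordering of the noise levels.

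\emph{Achievability.} Assume~(\ref{eq:budget}). Take $\bQ$ from Lemma~\ref{lem:core}, the radii~(\ref{eq:params}), and $c_i=c_i^\circ$. Put $E_u=0$ and
\begin{align}
\theta_n&=\min\Big\{1,\frac{n-\max_ic_i^\circ}{n(1-\eta_{[u]})}\Big\}, \label{eq:theta}\\
d_a&=\lfloor n\theta_n(E_{a-1}-E_a)\rfloor.\notag
\end{align}
Then $\theta_n\to1$ and $t_k/n\to E_k$. Each $d_a$ is either zero or grows linearly in $n$. Also,
\[
\sum_a a\,d_a\le n\theta_n\sum_kE_k\le n-\max_ic_i^\circ,
\]
so~(\ref{eq:fit}) holds and the design exists for large $n$.

From $(\bB_j,\bV_j)$ one can compute $\bQ_{c_j}(\bA_j\oplus\bB_j)$. The design is therefore recoverable by Lemma~\ref{lem:core}(ii). Theorem~\ref{thm:design}(ii) and Chebyshev's inequality give $P_{FR}(j)\to0$. With Lemma~\ref{lem:core}(i), the same theorem gives
\[
P_{SA}(j,T)\le2^{2s-t_{|T|}}=2^{-nE_{|T|}+o(n)}.
\]
Finally, $r_T/n\to\eta_T+\sum_{k<|T|}E_k$ by Theorem~\ref{thm:design}(i). By Theorem~\ref{thm:rank}, the leakage rate is at most the right side of~(\ref{eq:leak}) for every $T$.

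\section{Proof of Theorem~\ref{thm:noisy}}
\label{app:noisy}

\emph{Converse.} The bound on $\Lambda$ is the case $l=1$ of Appendix~\ref{app:main}, since $\zeta_{\{1\}}=h_b(p)$.

For the exponents, let $\tilde P$ make $\bA_1$ uniform and $\bA_1\oplus\bA_2$ an independent i.i.d.\ Bernoulli($\pi$) vector, with the encoders unchanged. Under $\tilde P$, each of the two enrollments is distributed as a genuine probe for the other system. Under $P$, their difference is i.i.d.\ Bernoulli($p*p$). Data processing gives $D(\tilde P_{\bV_1\bV_2}\|P_{\bV_1\bV_2})\le n\Delta$. By Lemma~\ref{lem:attack} and the Markov chain $\bV_1-\bA_1-\bA_2-\bV_2$,
\begin{align*}
e(1,\emptyset)&\le\tilde I(\bA_2;\bV_1)\le nC,\\
e(2,\{1\})&\le\tilde I(\bA_1;\bV_2|\bV_1)+n\Delta\\
&\le\tilde I(\bA_1;\bA_2|\bV_1)+n\Delta\\
&=nC-\tilde I(\bA_2;\bV_1)+n\Delta.
\end{align*}
These give $E_0\le C$ and $E_0+E_1\le C+\Delta$, without using recoverability.

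\emph{Achievability.} Let $\gamma=\max\{E_1-\Delta,0\}$. The hypotheses imply $\gamma\le E_0$ and $E_0+\gamma\le C$. Take $\bQ$ from Lemma~\ref{lem:core}, the common values $\rho,c^\circ$ from~(\ref{eq:params}), and $\theta_n$ from~(\ref{eq:theta}). Use the threshold test and the layered design with
\[
c_i=c=c^\circ+\lfloor n\theta_n(E_0-\gamma)\rfloor,\quad d_2=t=\lfloor n\theta_n\gamma\rfloor,
\]
and all other $d_a=0$. Then $c+2t\le n$ and $(c+t)/n\to h_b(\pi)+E_0$. Recoverability, false rejection and leakage follow as in Appendix~\ref{app:main}. With no compromise the decoding syndrome is uniform, so $P_{SA}(j,\emptyset)\le2^{-c-t}|\cB_\rho|=2^{-nE_0+o(n)}$.

Suppose that system $i\ne j$ is compromised. The vector $\bZ=\bA_i\oplus\bA_j$ is i.i.d.\ Bernoulli($p*p$) and independent of $\bA_i$. Condition on the adversary's view and randomness. The core part of the decoding syndrome is then $\by\oplus\bQ_c\bZ$ for a fixed $\by$. The rows of $\bH_i$ and $\bM_j$ are jointly independent by Theorem~\ref{thm:design}(i). Hence $\bM_j\bA_i$, and with it the rest of the syndrome, is uniform and independent of $\bZ$. A union bound over $\bw\in\cB_\rho$ bounds the acceptance probability by
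\[
2^{-t}\sum_{\bv:\,\bQ_c\bv=\by}\varphi(\bv),\qquad \varphi(\bv):=\Pr[\bv\oplus\bZ\in\cB_\rho].
\]

Since $p*p<0.5$, the value $\varphi(\bv)$ is a nonincreasing function of $d(\bv)$. So $\varphi=\sum_{b=0}^n\lambda_b\mathbf 1_{\cB_b}$ with $\lambda_b\ge0$, where
\[
\sum_b\lambda_b=\varphi(\mathbf 0),\qquad\sum_b\lambda_b|\cB_b|=\sum_{\bv}\varphi(\bv)=|\cB_\rho|.
\]
Applying Lemma~\ref{lem:core}(i) to each ball gives
\[
P_{SA}(j,\{i\})\le2^{2s-t}\big(\varphi(\mathbf 0)+2^{-c}|\cB_\rho|\big).
\]
Because $\rho/n\to\pi<p*p$, the Chernoff bound gives $\varphi(\mathbf 0)\le2^{-n\Delta+o(n)}$. The attack exponent is thus at least $\min\{\gamma+\Delta,E_0\}\ge E_1$.

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\noindent(i) Let $\bB$ be one fresh probe. It is genuine for every system, so Lemma~\ref{lem:attack} and the chain rule give
\begin{equation}
\sum_{k=1}^ue(k,[k-1])\le I(\bB;\bV_{[u]}). \label{eq:fresh}
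\end{equation}
The right side is at most $I(\bB;\bA_0)=n(1-h_b(\alpha))$.

\noindent(ii) \emph{Converse.} As in~\cite{gk}, we use Mrs.\ Gerber's lemma~\cite{wz}. It states that if $H(\bA_0|\bU)=nh_b(b)$ with $b\le0.5$, and $\bB\oplus\bA_0$ is i.i.d.\ Bernoulli($\alpha$) and independent of $(\bA_0,\bU)$, then $H(\bB|\bU)\ge nh_b(b*\alpha)$.

Apply it with $\bU=\bV_{[u]}$. By~(\ref{eq:fresh}),
\[
h_b(b*\alpha)\le1-uE+o(1)=h_b(\beta*\alpha)+o(1).
\]
The map $b\mapsto h_b(b*\alpha)$ is continuous and strictly increasing on $[0,0.5]$. Hence $b\le\beta+o(1)$, and
\[
I(\bA_0;\bV_{[u]})\ge n(1-h_b(\beta))-o(n).
\]

The $\bV_i$ are independent given $\bA_0$. For $j\notin T$, the increment
\[
I(\bA_0;\bV_j|\bV_T)=H(\bV_j|\bV_T)-H(\bV_j|\bA_0)
\]
therefore cannot increase as $T$ grows. Order the systems by always adding one with the largest increment. The successive increments are nonincreasing, so the first $l$ systems leak at least $(l/u)I(\bA_0;\bV_{[u]})$. This proves the bound on $\Lambda_l$.

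\emph{Achievability.} Assign the systems disjoint blocks of $n'=\lfloor n/u\rfloor$ coordinates, and choose $q$ with $p*q=\beta$. System $j$ adds fresh i.i.d.\ Bernoulli($q$) noise to its block of $\bA_j$, obtaining $\bU_j$. It stores $\bS_j=\bU_j\oplus\bK_j$ with a uniform key. It accepts if its block of $\bD$ is within distance $n'(\beta*\alpha)+n^{2/3}$ of $\bS_j\oplus\bL$.

Chebyshev's inequality gives $P_{FR}(j)\to0$. The vector $\bU_j$ is uniform and independent of $\bK_j$ together with the data of all other systems. So every attack succeeds with probability at most
\[
2^{-n'(1-h_b(\beta*\alpha))+o(n)}=2^{-nE+o(n)}.
\]
Any $l$ systems leak exactly $ln'(1-h_b(\beta))$ bits, as required.

\end{document}
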